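# When Is Clustering the Most Robust Storage Design? A Sharp Threshold for Bernoulli Demands and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system keeps $d$ copies of each of $n$ objects on $n$ nodes, with $d$ objects per node. Its robustness is the probability that it can serve i.i.d. object demands with no node loaded above one. Aktaş and Soljanin observed that designs with many small overlaps between objects usually perform best, and that clustering takes the lead once demand is skewed enough. We ask for which demand distributions clustering is the most robust of all designs, at every system size. Our main result is that no algorithm can answer this question. There is a very large constant $d_0$ such that, for each fixed multiple $d$ of $d_0$, the question is undecidable for distributions on $\{0,\dots,d\}$ with rational probabilities. For these $d$, no algorithm approximates the best robustness per node to a given precision, and the smallest system that beats clustering has no computable size bound. The proof starts from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture, and encodes an arbitrary test on finite permutation actions in one demand distribution. For Bernoulli demands of size $\lambda\in(1,d]$, clustering is optimal for every activity probability if and only if $\lambda>d-1/2$. For $d-1<\lambda\le d-1/2$ and small activity probability, the optimal designs are generalized polygons whenever the required polygon exists.

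## I. Introduction

**Motivation:** Replication lets a storage system spread the requests for a popular object over several nodes. Once the number of copies is fixed, the designer must still decide which objects share nodes. Aktaş and Soljanin [1] evaluate this choice by the *robustness* $\mathcal P$, the probability that random demands can be served within a load limit. They compare the clustering, cyclic, random and block designs. In most of their experiments block design is best and clustering is worst, but the ranking turns around under sufficiently skewed demand.

These findings suggest that some rule reads the demand distribution and names the best design. At the least, one would expect a rule that says when to use clustering. We locate the reversal for the Bernoulli demands in which it was observed. We then prove that no such rule exists for general distributions.

**Prior and Related work:** The model builds on the service rate region [2] and on the load balancing analysis in [3]. The results of [1] give formulas and bounds on $\mathcal P$, mostly for particular designs. They do not identify the best among all designs.

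More is known when the objective is the expected amount of demand served. Its limit on locally tree-like graphs is computed in [4]. In process flexibility, the long chain is optimal among designs of degree two [5], and random regular graphs are asymptotically the sparsest designs that achieve a given loss [6]. These results do not concern the probability that *all* demand is served.

Our negative result draws on a different line of work. Berger encoded Turing machines in local rules [7], and Csóka proved an undecidability theorem for local statistics of sparse graphs [8]. Bowen, Chapman, Lubotzky and Vidick [9], [10] refuted the Aldous–Lyons conjecture by showing that optimal local statistics of finite permutation actions cannot even be approximated. Consequences for bounded degree graphs appear in [11]. In information theory, network coding is undecidable [12].

In those problems, an instance lists its constraints explicitly. Here the objects are statistically identical, the nodes are identical, and the instance is a single distribution on a fixed finite set. Our main task is to show that this input is expressive enough.

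**Contributions and Organization:** Our main result is Theorem 3: for suitable fixed $d$, it is undecidable whether clustering is optimal. We construct a demand distribution under which any competitor of clustering is pushed to store two half-clusters on each node. The half-clusters form a graph whose edges are colored by overlap sizes. Small changes in the distribution then reward or penalize each colored triangle separately. Theorems 1 and 2 treat Bernoulli demands. Table I summarizes the results.

Sec. II presents the model, and Sec. III expresses robustness in terms of overlaps. Sec. IV treats Bernoulli demands and Sec. V treats general demands.

**Table I.** Summary of results for $d\ge2$ and unit node capacity.

| Demand | Assumption | Result |
|---|---|---|
| $\lambda\times\mathrm{Bernoulli}(p)$, $d-\frac12<\lambda\le d$ | any $p$ | Clustering is best; block design, if it exists, is worst |
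| Same, $1<\lambda\le d-\frac12$ | small $p$ | Clustering is not optimal |
| Same, $\frac1t<\lambda-d+1\le\frac1{t-1}$, $t\ge3$ | small $p$; a generalized $t$-gon exists | Optimal designs consist of generalized $t$-gons |
| Rational distribution on $\{0,\dots,d\}$ | $d$ a fixed multiple of $d_0$ | Optimality of clustering is undecidable |

## II. System Model

### A. Storage and Access Model

We use the regular balanced model of [1] and measure demand in units of the maximal load.

**Definition 1.** An *allocation* $G$ is a simple $d$-regular bipartite graph between $n$ objects and $n$ nodes, where $d\ge2$. The nodes that store object $i$ form its set of service choices $C_i$. For a set $S$ of objects, $\mathrm{span}(S)=|\bigcup_{i\in S}C_i|$.

The demand $\rho_i$ may be split arbitrarily over $C_i$. By the max-flow min-cut theorem, all loads can be kept at most one exactly when
$$\sum_{i\in S}\rho_i\le \mathrm{span}(S)\quad\text{for every } S. \tag{1}$$
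We then call the demands *feasible*.

The *overlap* of two objects is $a_{ij}=|C_i\cap C_j|$. For a triple $S$, let $\tau(S)$ be the number of nodes that store all three objects. As noted in [1], counting by nodes gives
$$\sum_{\{i,j\}}a_{ij}=n\binom d2,\qquad \sum_{|S|=3}\tau(S)=n\binom d3 \tag{2}$$
for every allocation. A set of objects is *connected* if it is connected through positive overlaps.

A *cluster* is a component $K_{d,d}$ of $G$, and *clustering* is a disjoint union of clusters. In a *block design*, $n=d^2-d+1$ and all overlaps equal one.

### B. Offered Load Model

The demands are i.i.d. with distribution $F$. We often take
$$F^{\varepsilon}=\frac{\delta_0+\varepsilon\nu}{1+\varepsilon N}, \tag{3}$$
where $\delta_0$ is the unit mass at zero and $\nu$ is a measure of total mass $N$ on $(0,d]$. Objects with positive demand are *active*. The *slack* of an object is $\sigma_i=d-\rho_i$.

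In terms of slacks, a pair violates (1) when $\sigma_i+\sigma_j<a_{ij}$. The inequality for a triple $S=\{1,2,3\}$ is violated when
$$\sigma_1+\sigma_2+\sigma_3<e(S):=a_{12}+a_{13}+a_{23}-\tau(S). \tag{4}$$

### C. Note on the Proofs and the Notation

All proofs are in the Appendix. We write $|H|$ for the number of vertices of a graph $H$, and $\mathbf 1[\cdot]$ for an indicator. Constants in $O(\cdot)$ can be computed from the parameters on which they are said to depend. They never depend on $n$.

## III. Storage Service Performance

### A. Robustness and Optimality

**Definition 2.** The *robustness* $\mathcal P_G$ is the probability that the demands are feasible. The *robustness per node* is $r(G)=\mathcal P_G^{1/n}$. Let $r_{\rm cl}=r(K_{d,d})$ and $r^*(F)=\sup_G r(G)$, the supremum being over allocations of all sizes. Clustering is *optimal* for $F$ if $r^*(F)=r_{\rm cl}$.

Robustness is multiplicative over components, and $d$ disjoint copies of any allocation have size divisible by $d$. Hence clustering is optimal exactly when it maximizes $\mathcal P$ at every size $n$ for which it exists.

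### B. Robustness in Terms of Overlaps

Let $f(S)$ be the $\nu^{S}$-measure of the feasible demand vectors on $S$. Under (3),
$$Z_G(\varepsilon):=(1+\varepsilon N)^n\,\mathcal P_G=\sum_S\varepsilon^{|S|}f(S). \tag{5}$$
Define
$$g(a)=\nu^{2}\{\sigma_1+\sigma_2<a\},$$
and, for a triple $S$,
$$\kappa(S)=\int\Big(\#\{\text{infeasible pairs in }S\}-\mathbf 1[S\text{ infeasible}]\Big)\,d\nu^3. \tag{6}$$
Note that $\kappa(S)=0$ when $S$ is not connected.

**Lemma 1.** Let $\varepsilon_0=(3Nd^42^{d^2})^{-1}$. For $|\varepsilon|<\varepsilon_0$,
$$\log Z_G(\varepsilon)=\sum_{t\ge1}L_t(G)\,\varepsilon^t,\qquad |L_t(G)|\le n\varepsilon_0^{-t}.$$
The first three coefficients are
$$L_1=nN,\qquad L_2=-\frac{nN^2}{2}-\sum_{\{i,j\}}g(a_{ij}),$$
$$L_3=\frac{nN^3}{3}+2N\sum_{\{i,j\}}g(a_{ij})+\sum_{|S|=3}\kappa(S).$$

*Proof.* See Appendix A.

## IV. Bernoulli Demands

In this section $\rho_i\sim\lambda\times\mathrm{Bernoulli}(p)$ with $0<p<1$. All allocations are equally robust if $\lambda\le1$ or $\lambda>d$, so we assume $1<\lambda\le d$.

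### A. Clustering Design

**Theorem 1.** If $\lambda>d-1/2$, then clustering is optimal for every $p$, and a block design, when it exists, minimizes $r(G)$. If $\lambda\le d-1/2$, then clustering fails to be optimal for all sufficiently small $p$.

*Proof.* See Appendix B.

### B. Block Design and Generalized Polygons

An allocation is a *generalized $t$-gon* if its graph has diameter $t$ and girth $2t$. A cluster is a generalized $2$-gon, and a block design is a generalized $3$-gon. Generalized $t$-gons exist for $t=3,4,6$ when $d-1$ is a prime power, and for every $t$ when $d=2$ [13].

**Theorem 2.** Let $t\ge3$ and
$$d-1+\frac1t<\lambda\le d-1+\frac1{t-1}.$$
There is $p_0(d,t)>0$ such that the following holds for $p\le p_0$. If $\Pi$ is a generalized $t$-gon and $G$ is a connected allocation that is not one, then $r(G)<r(\Pi)$.

*Proof.* See Appendix C.

*Remark 1.* For small $p$, block design goes from the best allocation to the worst as $\lambda$ crosses $d-1/2$. Below that level the best design keeps changing, and for $d=2$ it changes infinitely often. A related extremal property of Moore graphs, for independent sets, appears in [14]. △

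## V. General Demands

**Theorem 3.** There is a positive integer $d_0$ such that the following holds for each fixed positive multiple $d$ of $d_0$. No algorithm, given a distribution $F$ on $\{0,1,\dots,d\}$ with rational probabilities, decides whether clustering is optimal for $F$.

**Corollary 1.** For the same $d$ and the same class of distributions:

1. No algorithm, given $F$ and a rational $\gamma>0$, computes $r^*(F)$ within $\gamma$, or finds an allocation with $r(G)\ge r^*(F)-\gamma$.
2. No computable function of $F$ bounds the size of the smallest allocation that beats clustering, when one exists.

*Proof.* See Appendix I.

The following subsections give the steps of the reduction.

### A. Permutation Tests Interlude

An *action* assigns to each letter of a finite alphabet a permutation of a finite nonempty set $X$. Words in the letters and their inverses then act on $X$. Let $\mathrm{Fix}(w)$ be the number of points fixed by $w$.

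**Definition 3.** A *test* is a finite set $W$ of words with a function $D:2^W\to\mathbb Z$. The *score* of an action is
$$\sum_{x\in X}D(\{w\in W:wx=x\}).$$
A *linear* test is one given by integer coefficients $c_w$, with score $\sum_wc_w\mathrm{Fix}(w)$. A test is *positive* if some action scores at least $|X|$, and *negative* if every action scores at most $-|X|$. A family of tests is *inseparable* if no algorithm halts on all its members, accepts the positive ones and rejects the negative ones.

We use the following theorem as a black box. The supremum in it is called the sofic value in [9].

**Theorem 4 ([9], [10]).** No algorithm, given $W$, a function $D:2^W\to\mathbb Q\cap[0,1]$ and a rational $\gamma>0$, computes the supremum of $\mathrm{score}/|X|$ over all actions within $\gamma$.

To keep $d$ fixed, we need a version in which only the coefficients vary.

**Lemma 2.** There is a fixed list of words $w_1,\dots,w_m$ such that the linear tests $\sum_jc_j\mathrm{Fix}(w_j)$, $c\in\mathbb Z^m$, are inseparable.

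*Proof.* See Appendix D.

We fix this list and identify a test with its vector $c$. Words need not be reduced. We may therefore assume that every $w_j$ is nonempty and that each letter is itself on the list.

### B. Tests as Colored Graphs

We build a connected simple graph $B$. Start with one $3$-cycle for each letter, all sharing a root and otherwise disjoint. Each word $w_j$ traces a closed walk $v_0,\dots,v_\ell=v_0$ from the root. For this word, add new vertices $y_0,\dots,y_{\ell-1},o$ and the edges of the triangles
$$y_iv_iv_{i+1},\qquad y_iy_{i+1}v_{i+1},\qquad o\,y_iy_{i+1}\qquad(i \bmod \ell).$$
Call $o\,y_{\ell-1}y_0$ the $j$th *marked* triangle, and call the other listed triangles *flat*. Every edge of $B$ lies in a flat triangle.

Choose an integer $N\ge40$ such that $q=N^2$ exceeds the maximum degree of $B$ by at least four. Give each vertex $x$ exactly $q-\deg x$ *private slots*. The *star* of $x$ consists of its edges and its private slots.

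**Lemma 3.** The edges and private slots can be given distinct integer *colors* so that every star sums to zero, and every multiset of two or of three colors is determined by its size and sum.

*Proof.* See Appendix E.

Fix such a color set $\mathcal K\subset[-K,K]$. A *colored graph* is a finite simple graph with edge colors in $\mathcal K$. A *wedge* is a pair of edges with a common vertex, its center. It is *open* if it does not lie in a triangle. We use the following terms.

- An open wedge is *legal* if its colors are distinct, lie in a common star, and are not two edges of a flat triangle.
- A triangle is *legal* if its colors are the three edges of a triangle of $B$.
- A vertex is *valid* if it has degree $q$, and all open wedges centered at it and all triangles through it are legal.

For a triangle $S$, put $c(S)=c_j$ if it has the colors of the $j$th marked triangle, and $c(S)=0$ otherwise. Let $c(H)$ be the sum of $c(S)$ over the triangles of $H$.

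**Lemma 4.** The colors at a valid vertex form a star. If $c$ is positive, some nonempty colored graph $H$ has only valid vertices and satisfies $c(H)\ge|H|/|B|$. If $c$ is negative, every colored graph $H$ with maximum degree at most $q$ and $V$ invalid vertices satisfies
$$c(H)\le-|H|/|B|+O(V),$$
where the constant depends on $c$.

*Proof.* See Appendix F.

### C. Encoding a Test in the Demand Distribution

Let $d=qs$, where $s$ is large. Join two objects by an edge of color $k\in\mathcal K$ if their overlap is $s+k$. Call two objects *twins* if their overlap is $d$. Call a pair *irregular* if its overlap is positive and of neither kind.

**Lemma 5.** There is a constant $C_0$, depending only on $q$ and $K$, such that the following holds for every sufficiently small rational $\delta>0$ and every multiple $s$ of $10$ that is sufficiently large in terms of $\delta$. Given $c$ and a rational $\eta>0$ with $\eta\max_j|c_j|\le\delta$, one can compute a rational measure $\nu$ of mass $N$ on the integers in $(d/2,d]$ such that:

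1. For $1\le a\le d$ we have $g(a)\ge a/s$, with equality exactly when $a=d$ or $a-s\in\mathcal K$.
2. An open wedge $S$ with colors $k_1,k_2$, whose ends have overlap zero, satisfies
$$\kappa(S)=-2\delta(k_1+k_2)-\delta\,\mathbf 1[S\text{ illegal}].$$
3. A triangle $S$ with colors $k_1,k_2,k_3$ and $\tau(S)=0$ satisfies
$$\kappa(S)=-4\delta(k_1+k_2+k_3)-\delta\,\mathbf 1[S\text{ illegal}]+\eta\,c(S).$$
4. Every triangle $S$ satisfies $\kappa(S)\le C_0\delta+60\,\tau(S)/s$.

*Proof.* See Appendix G.

*Remark 2.* By (2) and property 1, an allocation ties with clustering at order $\varepsilon^2$ exactly when it has no irregular pair. Otherwise it loses. The remaining properties make the test decide the comparison at order $\varepsilon^3$. The terms linear in the colors keep $\nu$ nonnegative, and they cancel around a star. △

### D. Comparison with Clustering

**Lemma 6.** Fix $d=qs$, where $s$ is a sufficiently large multiple of $10$. From any $c\in\mathbb Z^m$ one can compute a rational measure $\nu$ on $\{1,\dots,d\}$ and rationals $\eta,\varepsilon_1>0$ such that, under $F^\varepsilon$ with $0<\varepsilon\le\varepsilon_1$:

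1. If $c$ is positive, some allocation $G$, not depending on $\varepsilon$, has $r(G)\ge e^{\eta\varepsilon^3/2}\,r_{\rm cl}$.
2. If $c$ is negative, every allocation $G$ with no cluster has $r(G)\le e^{-\eta\varepsilon^3/2}\,r_{\rm cl}$.

*Proof.* See Appendix H.

*Remark 3.* In the negative case, clustering is the unique optimum. In the positive case, the same allocation wins for all small $\varepsilon$. It therefore also wins at loads where both designs have robustness close to one. △

## VI. Conclusions

For Bernoulli demands, clustering is optimal for all activity probabilities exactly when $\lambda>d-1/2$, within the nontrivial range $1<\lambda\le d$. For general i.i.d. demands and suitable fixed $d$, no computable condition on the distribution describes when clustering is optimal.

The undecidability result has three limits. It concerns all system sizes together, since each single size can be settled by exhaustive search. The constant $d_0$ is very large, and we have not estimated it. The hard distributions are specially constructed. It remains open whether the problem is decidable for $d=3$.

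## Appendix

### A. Proof of Lemma 1

We use Dobrushin's induction [15]. Let $Z_A$ be the sum (5) restricted to $S\subseteq A$. The weight $f$ is multiplicative over connected components, and $0\le f(S)\le N^{|S|}$. For $i\in A$,
$$Z_A=Z_{A\setminus i}+\sum_{\substack{i\in S\subseteq A\\ S\text{ connected}}}\varepsilon^{|S|}f(S)\,Z_{A\setminus S^+},$$
where $S^+$ consists of $S$ and all objects that overlap it. We have $|S^+|\le d^2|S|$, and at most $d^{4t}$ connected $t$-sets contain $i$.

For complex $|\varepsilon|\le\varepsilon_0$, we claim that $Z_A\neq0$ and $|Z_A/Z_{A\setminus i}-1|\le1/2$. If this holds for smaller sets, then $|Z_{A\setminus S^+}/Z_{A\setminus i}|\le2^{d^2|S|}$. Hence
$$|Z_A/Z_{A\setminus i}-1|\le\sum_{t\ge1}\big(Nd^42^{d^2}|\varepsilon|\big)^t\le\tfrac12,$$
which proves the claim. Thus $\log Z_G$ is analytic and bounded by $n$ on this disc. Cauchy's estimate gives the bound on $L_t$.

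Now give each object its own variable $\varepsilon_i$. The monomials of $\log Z_G$ with support $S$ are the same as those of $\log Z_S$ with support $S$. There are none if $S$ is disconnected, because $Z_S$ then factors.

A single object contributes $\log(1+N\varepsilon)$. A pair contributes
$$\log\Big(1-\frac{g(a_{ij})\varepsilon^2}{(1+N\varepsilon)^2}\Big)=-g(a_{ij})\varepsilon^2+2Ng(a_{ij})\varepsilon^3+\cdots.$$
For a triple $S$, the coefficient of $\varepsilon_1\varepsilon_2\varepsilon_3$ is
$$f(S)-N\sum_{\{i,j\}\subset S}f(\{i,j\})+2N^3=\kappa(S).$$
Adding these terms gives the formulas. ∎

### B. Proof of Theorem 1

Let $\lambda>d-1/2$. Two overlapping objects span at most $2d-1<2\lambda$ nodes. So the demands are feasible exactly when each node stores at most one active object.

Finner's inequality [16] states that $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^d)^{1/d}$ when the $f_v\ge0$ are functions of independent variables and each variable enters at most $d$ of them. Let $f_v$ indicate that node $v$ stores at most one active object. Then
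$$\mathcal P_G\le\Pr\{\mathrm{Binomial}(d,p)\le1\}^{n/d}=r_{\rm cl}^{\,n}.$$

The claim on block design is a weighted form of a bound in [17], which we prove by the occupancy method [18]. Put $\varepsilon=p/(1-p)$ and $J=d^2-d+1$. Let $I$ be the active set conditioned on feasibility. For each object $i$,
$$\Pr\{i\in I\}=\varepsilon\Pr\{I\cap\{i\}^+=\emptyset\}\ge\varepsilon\Big(1-\sum_{j\in\{i\}^+}\Pr\{j\in I\}\Big).$$
Since $|\{i\}^+|\le J$, summing over $i$ gives $\varepsilon(\log Z_G)'=\mathbb E|I|\ge n\varepsilon/(1+J\varepsilon)$. Integration yields $Z_G\ge(1+J\varepsilon)^{n/J}$. A block design attains equality.

Now let $1<\lambda\le d-1/2$ and $j=\lfloor d/\lambda\rfloor+1\le d$. A cluster fails with probability $\Theta(p^j)$. Take an allocation of girth greater than $2d$. There, every nonempty $S$ with $|S|\le j$ has span at least $(d-1)|S|+1$. This is at least $\lambda|S|$: either $\lambda\le d-1$, or $j=2$ and $2\lambda\le2d-1$. The allocation therefore fails with probability $O(p^{j+1})$, and it beats clustering for small $p$. ∎

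### C. Proof of Theorem 2

Constants depend on $d$ and $t$. Take $\nu$ to be the unit mass at $\lambda$, and $\varepsilon=p/(1-p)$.

A connected set $S$ has span $(d-1)|S|+1$ if it forms a tree with its nodes, and span at most $(d-1)|S|$ otherwise. So an active set is feasible exactly when each of its components is a tree with fewer than $t$ objects.

Let $b_j$ count the cycles of length $2j$ in $G$, and let $b_{<j}=\sum_{i<j}b_i$. Suppose $|S|\ge2$ and all proper subsets of $S$ are feasible. Then
$$Z_S=\prod_{i\in S}(1+\varepsilon_i)-\mathbf 1[S\text{ infeasible}]\prod_{i\in S}\varepsilon_i.$$
In the expansion of Appendix A, such a set contributes nothing if it is feasible. Otherwise it contributes $-1$ to $L_{|S|}$. It follows that
$$L_j=A_jn-b_j+O(b_{<j})\quad(2\le j<t),\qquad L_t=A_tn-U+O(b_{<t}),$$
where $U$ is the number of connected $t$-sets and the $A_j$ do not depend on $G$.

To find $U$, lift an object $i$ to the tree covering $G$, and project the connected $t$-sets through that lift. Away from cycles shorter than $2t$, the images are the connected $t$-sets through $i$. A tree has one preimage. Any other image consists of the objects of a single $2t$-cycle. It has $t$ preimages, one for each node at which the cycle can be cut. Hence
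$$U=An-(t-1)b_t+O(b_{<t})$$
for a constant $A$.

There are $2nd(d-1)^t$ directed non-backtracking walks of length $t+1$. Each $2t$-cycle contains $4t$ of them. Two $2t$-cycles through the same walk create a shorter cycle. If $u$ of these walks lie on no $2t$-cycle, then
$$4t\,b_t=2nd(d-1)^t-u+O(b_{<t}).$$

A connected allocation is a generalized $t$-gon exactly when $u=b_{<t}=0$. If none of the $u$ walks starts at a vertex $x$, then all of $G$ is within distance $t$ of $x$. So when $G$ is not a $t$-gon, every vertex is within distance $t$ of a short cycle or of the start of one of these walks. This gives $n=O(u+b_{<t})$.

By Lemma 1,
$$n\log\frac{r(G)}{r(\Pi)}\le\sum_{j=2}^{t-1}\varepsilon^j\big(-b_j+O(b_{<j})\big)+\varepsilon^t\Big(-\frac u6+O(b_{<t})\Big)+O(n\varepsilon^{t+1}).$$
For small $\varepsilon$, each error term is dominated by negative terms of lower order. The right side is therefore negative. ∎

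### D. Proof of Lemma 2

**Step 1: Tests are inseparable.** Take $D$ and $\gamma$ as in Theorem 4, a rational $\theta$, and an integer $C\ge2/\gamma$ that clears denominators. The test $C(D-\theta)$ is positive if the supremum is at least $\theta+\gamma$. It is negative if the supremum is at most $\theta-\gamma$. Running a separating algorithm on a grid of values of $\theta$ would contradict Theorem 4.

**Step 2: Linearization.** We convert a test $(W,D)$ into a linear test whose words depend only on $W$, preserving positivity and negativity. Constants can be expressed with the empty word, so we may assume $D\ge0$.

Add a letter $J$, and a letter $b_P$ for each $P\subseteq W$. At a point $x$, write $[u,v]=\mathbf 1[ux=vx]$. Its sum over $x$ is $\mathrm{Fix}(u^{-1}v)$. With $b=b_P$, define
$$\begin{aligned}E_P={}&[b,1]-\sum_{w\in W\setminus P}[b,w]-\sum_{w\in P}\big([b,1]-[b,w]\big)-\sum_{w\in W}[J,w]\\&-|W|\big(1+[J,1]-[b,1]-[b,J]\big).\end{aligned}$$
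Let $P_x=\{w\in W:wx=x\}$. There are three cases.

- If $bx=x$, then $E_P\le1-|P\triangle P_x|$.
- If $bx=Jx\ne x$, then $E_P=-2\sum_{w\in W\setminus P}[J,w]\le0$.
- Otherwise, $E_P\le|P|-|W|\le0$.

Thus $\sum_PD(P)E_P\le D(P_x)$ at every point.

Equality can be attained from any action on $X$. Pass to $X\times\{0,1\}$ and let $J$ flip the bit. Let $b_P$ act as the identity where $P_x=P$, and as $J$ elsewhere. So the linear test with score $\sum_x\sum_PD(P)E_P$ has the required properties. In particular, linear tests are inseparable.

**Step 3: Fixing the words.** We simulate every linear test by a test on one fixed word set. A second application of Step 2 then proves the lemma. The simulation uses a computation tableau, in the tradition of [7].

A test may use labels from a fixed finite set. Each bit of a label records whether an extra letter fixes the point, and every labeling can be realized after doubling $X$.

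*The machine.* Enumerate the linear tests as $T_1,T_2,\dots$, on letters $x_0,x_1,\dots$, and put $T_0=0$. Consider a Turing machine with a one-way infinite blank tape and special states RESET, MUL$_\pm$ and ADD$_\pm$. To its run we attach a word $R$, initially empty, and a formal sum of words, initially zero:

- RESET makes $R$ empty.
- MUL$_\pm$, with the head at cell $i$, replaces $R$ by $x_i^{\pm1}R$.
- ADD$_\pm$ adds $\pm R$ to the sum.

Fix one machine that subtracts $T_{e-1}$ and adds $T_e$, for $e=1,2,\dots$. Given a linear test $T$, we can compute $\ell\ge1$ such that configurations $0,\dots,\ell-1$ accumulate exactly $T$. Configuration $j$ fits in cells $0,\dots,j$. Let $R_j$ be the word at time $j$.

*The rules.* Use letters $\mathsf a,\mathsf b,\mathsf g,\mathsf r$. A label holds three flags, *first*, *last* and *top*, and the content of a tape cell, including the state if the head is there. The rules at a point $y$ are as follows. They do not depend on $T$.

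1. The point $y$ is last if and only if $\mathsf ay$ is first. If $y$ is not last, then $y$ and $\mathsf ay$ have the same top flag.
2. The point $y$ is top if and only if $\mathsf by$ is last. If $y$ is not top, then $y$ and $\mathsf by$ have the same first flag, $\mathsf{ab}y$ is last if $y$ is last, and $\mathsf{ab}y=\mathsf{ba}y$ if $y$ is not last.
3. A point that is first and last holds the initial configuration. If $y$ is not top, the content of $\mathsf by$, and of $\mathsf{ab}y$ when $y$ is last, follows by one machine step from $y$ and its neighbors in its row.
4. The letters $\mathsf g$ and $\mathsf r$ preserve labels. Also $\mathsf{gb}y=\mathsf{bg}y$ unless $y$ is top, and $\mathsf{ra}y=\mathsf{ar}y$ unless $y$ is last.
5. If $y$ is first and last, then $\mathsf ry=y$. If $y$ holds the head and is not top, then $\mathsf{rb}y$ equals $\mathsf by$ in state RESET, $\mathsf{bg}^{\pm1}\mathsf ry$ in state MUL$_\pm$, and $\mathsf{br}y$ in other states.

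A *$t$-tableau* is a set of points indexed by $0\le i\le j<t$, on which $\mathsf a$ increases $i$ and $\mathsf b$ increases $j$ within this range. Its first, last and top flags occur exactly at $i=0$, $i=j$ and $j=t-1$. Row $j$ holds configuration $j$. Distinct tableaux are disjoint, since the flags let any point determine its tableau.

Let $V$ count the points that violate a rule, and let $M$ count the points outside $\ell$-tableaux. Let $E$ be the sum of $\pm\mathbf 1[\mathsf ry=y]$ over points holding the head in state ADD$_\pm$. Define
$$Q=(2\ell+1)\,\#\{\text{first}\}-2|X|-\ell^2\,\#\{\text{first and last}\}.$$
Constants below depend on $\ell$.

*Selecting the size.* Cut the cycles of $\mathsf a$ into rows before each first point. A cycle with no first point contributes $-2$ per point to $Q$. A row of length $i>\ell$ contributes at most $2\ell+1-2i\le-i/(\ell+1)$.

Consider a row of length $i\le\ell$ with no violation within $10\ell$ steps of the four letters or their inverses. By Rules 1 and 2, if it is not top, $\mathsf b$ maps it into a row of length $i+1$. If $i\ge2$, it arises in this way from a row of length $i-1$. So it lies in a stack of rows of lengths $1,\dots,t$, where either $t\le\ell$ and the stack is a $t$-tableau, or $t=\ell+1$. These stacks are disjoint, and each contributes
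$$(2\ell+1)t-t(t+1)-\ell^2=-(t-\ell)^2.$$
The remaining short rows contain $O(V)$ points. Therefore
$$Q\le-M/(\ell+2)^2+O(V). \tag{7}$$

*Reading an action.* Let $Y$ be the set of $\ell$-tableaux. In a tableau, a column is identified by the number of $\mathsf b$-steps from its last point to its top point. A row is identified by its length. Hence, by Rule 4, the following holds for all but $O(V+M)$ tableaux $\Delta\in Y$. The letter $\mathsf g$ maps column $i$ of $\Delta$ onto column $i$ of some $g_i(\Delta)\in Y$, and $\mathsf r$ maps row $j$ onto row $j$ of some $r_j(\Delta)\in Y$. Both preserve positions.

Extend the partial injections $g_i$ to permutations of $Y$. By Rule 5 and induction on $j$, we have $r_j=R_j(g_0,g_1,\dots)$ outside $O(V+M)$ tableaux. Thus $E$ differs by $O(V+M)$ from the score of $T$ on $Y$. If $T$ is negative, this gives $E\le-|Y|+O(V+M)$.

Now consider the test with score
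$$\binom{\ell+1}2E+C_1Q-C_2V.$$
Its words do not depend on $T$. We have $|X|=\binom{\ell+1}2|Y|+M$. By (7), we can compute $C_1$ and then $C_2$ so that this test is negative whenever $T$ is.

If $T$ is positive, take a witnessing action on a set $Y$, with unused letters acting trivially. Form one $\ell$-tableau for each point of $Y$. Let $\mathsf a$ and $\mathsf b$ act cyclically on rows and columns. Let $\mathsf g$ act as $x_i$ on column $i$, and let $\mathsf r$ act as $R_j$ on row $j$. Then $V=Q=0$ and $E\ge|Y|$, so the new test is positive. ∎

### E. Proof of Lemma 3

Consider the rational vector space of assignments in which all stars sum to zero. Each forbidden coincidence is the vanishing of a nonzero linear form with at most three positive and at most three negative coefficients.

A nonzero combination of star sums has at least four coefficients of one sign, on the private slots of some vertex. So none of the forbidden forms vanishes on the whole space. Choose a rational point that avoids their finitely many kernels, and clear denominators. ∎

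### F. Proof of Lemma 4

The $q$ colors at a valid vertex are distinct, and any two lie in a common star. If one is private, all lie in its star. Otherwise they are at least four pairwise intersecting edges, which must share a vertex. So they form the star of a vertex $x$ of $B$, which we call the *type*.

A *lift* of $B$ assigns a permutation of a set $X$ to each directed edge, with inverse permutations on opposite directions. It defines a colored graph on $V(B)\times X$. The products around the initial $3$-cycles define an action.

Suppose every flat triangle has product equal to the identity. The first two families of triangles move the walk of $w_j$ onto the cycle $y_0\cdots y_{\ell-1}$. The flat triangles at $o$ then move it onto the marked triangle. So the product around the marked triangle is conjugate to $w_j$.

**Positive case:** Realize a witnessing action on the initial $3$-cycles. Put the identity on $y_i\to v_i$. Put the permutation of $v_i\to v_{i+1}$ on both $y_i\to v_{i+1}$ and $y_i\to y_{i+1}$. On $o\to y_i$, put the product along $y_0,\dots,y_i$. All flat triangles now have trivial product, and the $j$th marked triangle has $\mathrm{Fix}(w_j)$ closed lifts.

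Take $2^q$ copies of this graph, indexed by $\{0,1\}^q$. Let the $i$th private slot of a vertex join it to the same vertex in the copy with bit $i$ flipped. These edges lie in no triangle. All vertices are valid, and $c(H)\ge2^q|X|=|H|/|B|$.

**Negative case:** Consider a valid vertex of type $x$ whose neighbors are all valid. This excludes only $O(V)$ vertices. Each edge $xy$ of $B$ lies in a flat triangle $xyz$. The neighbors along colors $xy$ and $xz$ must be joined by an edge of color $yz$. Hence the neighbor along $xy$ has type $y$.

So color $xy$ matches the vertices of type $x$ to those of type $y$, with $O(V)$ exceptions. Since $B$ is connected, the sizes of the types differ by $O(V)$. Pad all types to the largest size $|X|$, and complete the matchings to bijections.

In the resulting lift, each flat triangle has trivial product outside $O(V)$ points. The product around the $j$th marked triangle therefore agrees with a conjugate of $w_j$ outside $O(V)$ points. Thus
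$$c(H)=\sum_jc_j\mathrm{Fix}(w_j)+O(V)\le-|X|+O(V).$$
Finally, $|H|\le|B||X|+V$. ∎

### G. Proof of Lemma 5

**Construction:** We specify $\nu$ through the slack $\sigma=d-\rho$. Put $z=1-K/s$ and
$$g^*(a)=\max\Big\{z^2,\ \frac{a+\frac12\mathbf 1[a-s\notin\mathcal K]}{s}\Big\}.$$
This function is nondecreasing on the integers. The atoms of $\nu$ are as follows.

| Slack | Mass |
|---|---|
| $0$ | $z$ |
| each integer $1\le a<s+6K$ | $\big(g^*(a+1)-g^*(a)\big)/(2z)$ |
| $s+6K$ | $1/3$ |
| $13s/10$ | $1/3$ |
| $8s/5$ | $\beta_k$, for the least sum $k$ of three colors |
| $17s/10+k-1$ | $\beta_k$, for each other sum $k$ of three colors |
| $2s+k-1$ | $\alpha_k$, for each sum $k$ of two colors |
| $5s/2$ | the remainder of the total mass $N$ |

The atoms in the second row vanish below $s-2K-1$ and have total mass $O(K/s)$. All slacks are below $d/2$. It remains to choose $\alpha$ and $\beta$. Below, $o(1)$ refers to $s\to\infty$.

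**The equations are linear:** Let $S$ be a triangle, or an open wedge as in property 2. The integrand in (6) vanishes if two slacks are at least $8s/5$, since nothing then fails. It also vanishes if one slack is $5s/2$, since by (4) the triple then fails exactly when the other pair does.

Hence $\kappa(S)$ is an affine function of $(\alpha,\beta)$ with rational coefficients. Properties 2 and 3 impose one equation for each multiset of two or three colors. By Lemma 3, there are as many equations as unknowns.

**The limiting system:** Omitting the second row of the table changes the coefficients by $o(1)$. Let $\nu'$ be the measure on the remaining positive slacks. An overlapping pair in $S$ now fails only if both slacks are zero.

For an open wedge, the integrand is $1$ when all slacks are zero. It is $-1$ when just the two ends have slack zero and the center has slack below $e(S)$. Otherwise it is zero. For a triangle, the integrand is $2$ when all slacks are zero. It is $-1$ when exactly one slack is zero and the other two sum to less than $e(S)$. Otherwise it is zero. Therefore
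$$\kappa(S)=\begin{cases}1-\nu'[0,e(S))+o(1)&\text{for an open wedge},\\[2pt] 2-3(\nu'*\nu')[0,e(S))+o(1)&\text{for a triangle}.\end{cases} \tag{8}$$

Let $k$ be the sum of the colors, and let $\tau(S)=0$. Then $e(S)$ is $2s+k$ for a wedge and $3s+k$ for a triangle. The pairs of positive slacks with sum below $3s+k$ are:

- any two of $s+6K$ and $13s/10$, with repetition allowed;
- $s+6K$ with any $\beta$-atom;
- $13s/10$ with the atom $\beta_{k'}$, for $k'\le k$.

So the two expressions in (8) tend to
$$\frac13-\sum_{k'}\beta_{k'}-\sum_{k'\le k}\alpha_{k'}\qquad\text{and}\qquad\frac23-2\sum_{k'}\beta_{k'}-2\sum_{k'\le k}\beta_{k'}.$$

This limiting system is invertible. Successive differences determine all unknowns except the first $\beta$ and the first $\alpha$, and the two lowest equations then determine those.

The prescribed values are $O(\delta)$. From one sum to the next, they decrease by at least $\delta$ for wedges and by at least $2\delta$ for triangles. In the limiting solution, the first $\alpha$ and the first $\beta$ are therefore $1/6+O(\delta)$. All other unknowns are at least $\delta$, and their sum is $O(\delta)$.

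For large $s$, uniformly in the permitted $c$ and $\eta$, the exact system thus has a unique rational solution. It is positive and obeys the same $O(\delta)$ estimates. The remainder at $5s/2$ is also positive. This proves properties 2 and 3.

**Property 4:** If $\tau(S)\le s/20$, then $e(S)>29s/10$. So $(\nu'*\nu')[0,e(S))\ge\frac49+\frac29-O(\delta)$, and (8) gives $\kappa(S)\le C_0\delta$. If $\tau(S)>s/20$, then $\kappa(S)\le3\le60\,\tau(S)/s$.

**Property 1:** For $a\le s+6K$, the first two rows of the table give $g(a)=g^*(a)$. Since $z^2\le1-K/s$, the claim holds in this range. For larger $a$, we count pairs that contain a zero slack:

| Range of $a$ | Lower bound on $g(a)$ |
|---|---|
| $s+6K<a\le3s/2$ | $5/3-o(1)$ |
| $3s/2<a\le9s/4$ | $7/3-o(1)$ |
| $9s/4<a\le5s/2$ | $3-O(\delta)-o(1)$ |
| $5s/2<a\le5s$ | $z(2N-z)$ |

Each bound exceeds $a/s$. For $a>5s$ we have $g(a)=N^2=d/s$, which equals $a/s$ only at $a=d$. ∎

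### H. Proof of Lemma 6

Take $\nu$ from Lemma 5. We choose $\delta$ below in terms of $q$ and $K$ alone. Then $s$ is fixed, and only $\eta$, $\nu$ and $\varepsilon_1$ depend on $c$. Unless stated otherwise, constants depend on $d$ and $c$ but not on $\eta$.

Let $G$ have no cluster, and let $M$ be its number of irregular pairs. Put
$$\Delta_t=L_t(G)-\frac nd\,L_t(K_{d,d}).$$

**Step 1: Subtracting clustering.** We have $\Delta_1=0$. By Lemma 1, (2) and property 1,
$$\Delta_2=-\sum_{\{i,j\}}\big(g(a_{ij})-a_{ij}/s\big)\le-\gamma_0M \tag{9}$$
for a computable $\gamma_0>0$.

Define $\theta(S)=\kappa(S)-2N\tau(S)/s$. It vanishes on disconnected triples. Suppose $S$ contains two twins and no irregular pair, and the third object overlaps them in $a$ nodes. Two active twins are always infeasible, so
$$\kappa(S)=N(N^2+2a/s)-N^3=2Na/s.$$
Also $\tau(S)=a$, and hence $\theta(S)=0$. This covers every triple in a cluster. By (2),
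$$\Delta_3=\sum_{|S|=3}\theta(S)+O(M). \tag{10}$$

Group the objects into classes of twins. The classes form a colored graph $\Gamma$ of degree at most $d^2$. Let class $u$ have size $T_u$, and put $h_u=d-T_u$. Since $G$ has no cluster, $h_u\ge1$. Up to $O(M)$, the sum in (10) runs over the open wedges and triangles $\{u,v,w\}$ of $\Gamma$, with weights $T_uT_vT_w$.

For a wedge with center $u$ and ends $v,w$, write $\tau$ for its triple overlap and $k_{uv},k_{uw}$ for its colors. Define
$$\Theta_u=\sum_{\{v,w\}}T_vT_w\Big(-2\delta(k_{uv}+k_{uw})+C_1\delta\,\mathbf 1[\tau>0]-\frac{6\tau}s\Big),$$
where $C_1=C_0+4K$ and the sum is over all wedges centered at $u$. A triangle contains three wedges, and $2N-60\ge18$. So properties 2–4 give
$$\Delta_3\le\sum_uT_u\Theta_u+\sum_{\substack{S=\{u,v,w\}\\ \tau(S)=0}}T_uT_vT_w\big(\eta\,c(S)-\delta\,\mathbf 1[S\text{ illegal}]\big)+O(M). \tag{11}$$
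The second sum is over open wedges and triangles, with $c(S)=0$ for an open wedge.

**Step 2: Forcing two classes per node.** Let $u$ be a class that is in no irregular pair, and put $h=h_u$. Each node of $u$ stores $h$ other objects, all in classes adjacent to $u$. Thus $T_v\le h$ for every neighbor $v$, and $\sum_va_{uv}T_v=dh$. In particular $\sum_vT_v\le2qh$. Define the nonnegative integer
$$D_u=\sum_{v\sim u}T_v(h-T_v).$$
We claim that
$$\Theta_u\le-D_u. \tag{12}$$

Counting pairs of objects from different classes on each node of $u$ gives
$$\sum_{\{v,w\}}T_vT_w\,\tau=\frac12\sum_va_{uv}T_v(h-T_v)\ge\frac s3D_u.$$
So the last term of $\Theta_u$ totals at most $-2D_u$. We show that the other two terms total $O(\delta D_u)$, with a constant depending only on $q$ and $K$.

This is immediate if $D_u\ge h^2/2$. Otherwise, call a neighbor $v$ *large* if $T_v>h/2$, and *small* if not. Then
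$$\sum_{v\text{ small}}T_v+\sum_{v\text{ large}}(h-T_v)\le\frac{2D_u}h<h. \tag{13}$$
The small classes cannot fill a node of $u$, and two large classes do not fit on one. So each node of $u$ holds exactly one large class, and
$$\sum_{v\text{ large}}(s+k_{uv})=qs.$$
There are at most $2q$ large neighbors, and $s>2qK$. Hence there are exactly $q$ of them, and their colors sum to zero.

It follows that $\sum_{\{v,w\}}T_vT_w(k_{uv}+k_{uw})$ vanishes when the large sizes are replaced by $h$ and the small sizes by $0$. By (13), this replacement changes the sum by $O(D_u)$. Every wedge with $\tau>0$ has a small end, so these wedges also have total weight $O(D_u)$. Choosing $\delta$ small proves (12).

Call $u$ *pure* if it is in no irregular pair and $D_u=0$. By the argument above, a pure class has exactly $q$ neighbors, each of size $d-T_u$, and every wedge centered at it has $\tau=0$. In a triangle of pure classes any two sizes sum to $d$, so all three equal $d/2$.

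**Step 3: Negative tests.** Let $V$ count the classes that are impure, or pure but invalid in $\Gamma$. Apart from $O(M)$ exceptions, an impure class contributes at most $-1$ to (11), by (12). A pure invalid class lies in an illegal triple with $\tau=0$, and each triple contains three classes. So the terms of (11) that do not involve $\eta$ total at most $-\delta V/3+O(M)$.

Let $H$ be the subgraph of $\Gamma$ induced on the pure classes. It has maximum degree at most $q$ and $O(V)$ invalid vertices. Also $|H|\ge n/d-V$. The terms of (11) that involve $\eta$ total $\eta\big((d/2)^3c(H)+O(V)\big)$. If $c$ is negative, Lemma 4 gives
$$\Delta_3\le-\Big(\frac\delta3-O(\eta)\Big)V-\frac{\eta d^2}{8|B|}\,n+O(M).$$
We may assume $d^2\ge8|B|$. Choose $\eta$ so that $\eta\max_j|c_j|\le\delta$ and the bracket is positive. This choice is computable from $c$, whether or not $c$ is negative. For negative $c$ we obtain $\Delta_3\le-\eta n+O(M)$.

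For $\varepsilon\le\varepsilon_0/2$, Lemma 1 and (9) now give
$$n\log\frac{r(G)}{r_{\rm cl}}\le-\gamma_0M\varepsilon^2+\big(-\eta n+O(M)\big)\varepsilon^3+4n(\varepsilon/\varepsilon_0)^4.$$
Below a computable $\varepsilon_1$, this is at most $-\eta n\varepsilon^3/2$.

**Step 4: Positive tests.** Take $H$ from Lemma 4. Replace each vertex by $d/2$ objects. Replace each edge of color $k$ by $s+k$ nodes that store the objects of both its ends. Every node stores $d$ objects. Since stars sum to zero, every object is stored on $qs=d$ nodes. This is an allocation $G$ with $n=d|H|/2$ and $\Gamma=H$.

It has no irregular pair, so $\Delta_2=0$. No wedge or triangle is illegal, and no three classes share a node. The terms linear in the colors cancel at each vertex. By (10) and properties 2 and 3,
$$\Delta_3=\eta(d/2)^3c(H)\ge\eta n.$$
Lemma 1 gives $\log(r(G)/r_{\rm cl})\ge\eta\varepsilon^3-4(\varepsilon/\varepsilon_0)^4$. This is at least $\eta\varepsilon^3/2$ once we also require $\varepsilon_1\le\eta\varepsilon_0^4/8$. ∎

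### I. Proof of Theorem 3 and Corollary 1

Let $d_0$ be a multiple of $10q$ so large that Lemma 6 applies to all its positive multiples. Fix such a multiple $d$. Given $c$, compute $F=F^{\varepsilon_1}$, a rational distribution on $\{0,\dots,d\}$.

If $c$ is negative, Lemma 6 and multiplicativity over components give $r^*(F)=r_{\rm cl}$. If $c$ is positive, then $r^*(F)\ge e^{\eta\varepsilon_1^3/2}r_{\rm cl}$. An algorithm that decides whether clustering is optimal would therefore separate positive from negative tests, contrary to Lemma 2. This proves Theorem 3.

Both $r_{\rm cl}>0$ and the gap between the two cases are computable. So an algorithm that approximates $r^*(F)$ would also separate the tests. For a given $G$, the probability $\mathcal P_G$ can be computed exactly, so finding a nearly optimal allocation would approximate $r^*(F)$. Finally, a computable bound on the size of an allocation that beats clustering would decide optimality by exhaustive search. ∎
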